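# Estimating a Finite-Dimensional Treatment Effect Function Is Equivalent to Learning the Error Score in Location-Shift Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators of heterogeneous treatment effects solve a score equation whose loss and augmentation functions are chosen by the analyst. Classical efficiency theory identifies the best choice when the baseline outcome and the error law can be estimated consistently. We determine what is attainable when they cannot.

We assume that the effect lies in the span of a fixed number of basis functions, that the propensity score is known, and that the errors are independent of treatment given the covariates. The unknown error densities satisfy smoothness and nondegeneracy conditions, but may differ between patients and need not have moments. We turn any algorithm for fitting the error score into an estimator whose asymptotic risk, under truncated squared error, is bounded by the inverse of the information the algorithm captures. No consistency, stability or sample splitting is needed. Conversely, every estimator is asymptotically matched, to any accuracy and at all such nuisance laws simultaneously, by one of this form. Both reductions take polynomial time.

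As an application, we find the exact asymptotic minimax risk for a sparse additive baseline when the sparsity $s$ and dimension $d$ satisfy $s\to\infty$, $s=o(n)$ and $s\log(d/s)/n\to\kappa>0$. This result assumes uniform covariates, a large enough Lipschitz bound on the baseline, and independent, identically distributed errors with an unknown regular density and four moments. The classical bound must then be evaluated after adding to the errors the amount of Gaussian noise that raises their entropy by $\kappa$.

## 1 Introduction

Choosing a therapy for an individual patient requires an estimate of the treatment effect $\tau_0(x)$ as a function of the patient's characteristics. Health records make this difficult, because the outcomes contain outliers and the covariates are numerous. Li, Wang and Tu [1] observed that the modified covariate method [2], A-learning [3], R-learning [4] and several weighting methods solve one score equation. When the errors are conditionally independent of treatment, the equation remains valid under robust losses and for any augmentation function. They proved asymptotic normality for one covariate, with the propensity score and the augmentation function treated as given.

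This freedom raises two questions. Is anything lost by restricting attention to score equations of this kind? And how much precision must any method give up when outliers and high dimension occur together?

Existing answers concern more restricted situations. If the score of the error distribution can be estimated consistently, adaptive estimators reach the Fisher information bound [5, 6], and related constructions are available for treatment effects [7, 8]. Klaassen [9] proved a converse: a locally asymptotically linear estimator yields a consistent estimator of its influence function. Robins and Ritov [10] argued that such bounds can mislead in high dimension and called for a theory suited to that case.

Exact variances are known for particular families of procedures. These include convex M-estimators with proportionally many covariates [11, 12] and high-dimensional regression adjustments [13]. In fixed dimension, Feng and colleagues [14] identified the best convex loss by score matching. Recent work on black-box nuisance estimators [15, 16] determines optimal rates in terms of the errors of those estimators.

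We compare all estimators, with exact constants and without requiring the nuisance to be estimable. The effect is finite-dimensional, the propensity score is known unless stated otherwise, and Conditions C1–C3 below hold. We enlarge the formulation of [1] by letting each patient's score depend on the whole vector of residuals.

- Theorem 1 converts an arbitrary learner of this score into an estimator. It also gives valid confidence intervals when the captured information is nondegenerate.
- Theorem 2 converts an arbitrary estimator into a learner that is asymptotically at least as good, up to any prescribed tolerance. Nothing is therefore lost by using the enlarged formulation.
- Theorem 3 computes the minimax risk in a sparse additive model with an unknown error density, under the further Conditions C4–C6.

Several ingredients are borrowed. Rosenbaum [17] used arbitrary fits to hypothesized residuals in randomization tests. Measuring the sensitivity of an algorithm by perturbing its input goes back at least to Ye [18]; see also [19]. Our randomized pilot plays the role of Le Cam's discretized pilot. The closest predecessor of Theorem 2 is [9], and its proof uses Hájek's projection and the identity behind the van Trees inequality [20]. Unlike [9], it assumes no asymptotic linearity, and the learner it produces need not converge.

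## 2 Proposed Methods

### 2.1 Models and Assumptions

We condition on the covariates $x_1,\dots,x_n$, whose dimension is unrestricted. The treatments $T_i\in\{\pm1\}$ are independent, with known probabilities $p_i=P(T_i=1)$. As in [1],

$$Y_i=b_0(x_i)+\frac{T_i}{2}\tau_0(x_i)+\varepsilon_i .$$

*Assumption 1 (Basis expansion).* $\tau_0(x)=B(x)^T\beta$ for a known basis $B$ of fixed dimension $q$.

*Assumption 2 (Conditionally independent errors).* Given the covariates, the errors are independent of one another and of the treatments.

Put $z_i=B(x_i)$, $c_i=(T_i+1)/2-p_i$ and $v_i=p_i(1-p_i)$. In Robinson's form, the model is

$$Y_i=U_i+c_iz_i^T\beta,\qquad U_i=b_0(x_i)+(p_i-\tfrac12)\tau_0(x_i)+\varepsilon_i. \tag{1}$$

The vector $U$ is independent of $T$. The nuisance parameter is its law $F$, a product of densities $f_1,\dots,f_n$, which describes both the baseline and the errors. Write $\ell_i=-f_i'/f_i$, with $\ell_i=0$ where $f_i=0$. When no argument is shown, $\ell_i$ means $\ell_i(U_i)$.

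For a possibly randomized estimator and a truncation level $A$, define

$$r_A(\hat\beta,F)=\sup_\beta E_{\beta,F}\big[\,n|\hat\beta-\beta|^2\wedge A\,\big].$$

Any positive definite quadratic loss, such as the integrated squared error of $\hat\tau$, takes this form after a change of basis.

### 2.2 A General Formulation with Learned Scores

A *learner* is a measurable, possibly randomized map $\Psi$ from $\mathbb R^n$ to the $n\times L$ matrices, where $L\le\log n$. It receives a vector of residuals and returns $L$ candidate score vectors. It may use the covariates and propensity scores, but it does not see the treatments.

The *captured information* is the random $q\times q$ matrix $\mathcal I_\Psi$ defined, for $U\sim F$, by

$$
\begin{aligned}
t^T\mathcal I_\Psi t&=\max_{\psi}\frac1n\sum_i v_i\{2\psi_i\ell_iz_i^Tt-\psi_i^2\}\\
&=\frac1n\sum_i v_i(\ell_iz_i^Tt)^2-\min_\psi\frac1n\sum_i v_i(\psi_i-\ell_iz_i^Tt)^2,
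\end{aligned}\tag{2}
$$

where $\psi$ ranges over the column space of $\Psi(U)$. This is the empirical Fisher information less an in-sample score matching error [21]. Adding columns cannot decrease it. We set

$$\varrho_A(\Psi,F)=E_F\big[\operatorname{tr}\mathcal I_\Psi^{-1}\wedge A\big],$$

with the trace taken as infinite when $\mathcal I_\Psi$ is singular.

*Remark 1.* The robust R-learner of [1], with loss $\rho$ and augmentation $g$, corresponds to the rows $\Psi_i(u)=\rho'(u_i-g(x_i))z_i$. For absolute error loss, $E[\ell_i\operatorname{sign}(U_i-g(x_i))]=2f_i(g(x_i))$, so (2) leads to the usual sandwich variance. A general learner may fit both $\rho$ and $g$ to the residuals at which it evaluates them.

### 2.3 A Computational Algorithm

A learner can be discontinuous and can overfit, so the slope of its estimating equation is not available by differentiation. We measure the slope by giving the patients a second, artificial treatment whose effect is known. Let $\lambda=n^{-9/20}$ and $\eta=n^{-2/5}$.

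**Algorithm 1**

*Input:* the data and a learner $\Psi$.

1. **Pilot.** Let $\hat\beta_0$ minimize $\sum_i\log\cosh(Y_i-c_iz_i^Tb)$ over $b$. Draw $\tilde\beta$ uniformly from $\hat\beta_0+[-\lambda,\lambda]^q$.
2. **Artificial treatment.** Draw independent uniform signs $W_i$ and form $R_i=Y_i-c_iz_i^T\tilde\beta+\eta W_i$.
3. **Learning.** Choose a basis of the column space of $\Psi(R)$ whose rows $e_i^T$ satisfy $n^{-1}\sum_i v_ie_ie_i^T=I$. Put $\psi_i=e_i1\{|e_i|\le n^{1/4}\}$.
4. **Calibration.** Compute
$$S=\frac1n\sum_i c_i\psi_i,\quad \hat\Gamma=\frac1{n\eta}\sum_i v_iW_i\psi_iz_i^T,\quad \Sigma=\frac1n\sum_i v_i\psi_i\psi_i^T,$$
and $\hat H=(\hat\Gamma^T\hat\Gamma)^{-1}\hat\Gamma^T$. Set $\hat H=0$ if the inverse does not exist.

*Output:* $\hat\beta_\Psi=\tilde\beta+\hat HS$, $\hat\tau(x)=B(x)^T\hat\beta_\Psi$ and $\hat V=\hat H\Sigma\hat H^T$.

The artificial effect $\eta$ is large enough to be measured by someone who knows $W$. It is too small to be detected from $R$ alone, so no learner can react to its presence.

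## 3 Asymptotic Properties

We use the following conditions, with a fixed constant $K$.

- **C1.** $|z_i|\le K$ and $1/K\le p_i\le1-1/K$. The parameter space is $\{|\beta|\le K\}$.
- **C2.** Each $\omega_i=\sqrt{f_i}$ is locally absolutely continuous, $\|\omega_i'(\cdot-t)-\omega_i'\|_2\le K|t|^{1/2}$ for all $t$, and $E\ell_i^4\le K$.
- **C3.** $n^{-1}\sum_iP(|U_i|\le K)z_iz_i^T\succeq I/K$.

*Remark 2.* C2 is invariant under translation, so it does not restrict the baseline. It holds for normal, Laplace and Cauchy errors and for the normal–Laplace mixtures of [1]. C3 requires a positive fraction of the outcomes to be moderate, and is used only for the pilot. The design, $F$ and $\Psi$ may all change with $n$.

**Theorem 1.** *Assume C1–C3.*

*(a) For every $A$, uniformly over designs, laws $F$ and learners $\Psi$,*
$$r_A(\hat\beta_\Psi,F)\le\varrho_A(\Psi,F)+o(1).$$

*(b) Along any sequence with $\operatorname{tr}\mathcal I_\Psi^{-1}=O_P(1)$,*
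$$\sqrt n\,\hat V^{-1/2}(\hat\beta_\Psi-\beta)\xrightarrow{D}N(0,I).$$

The next theorem is the converse.

**Theorem 2.** *Given $A,\epsilon>0$, there are $A'$ and $n_0$, depending only on $(A,\epsilon,K,q)$, with the following property. For $n\ge n_0$, every design satisfying C1 and every estimator $\check\beta$, there is a learner $\Psi$ with $q$ columns such that*
$$\varrho_A(\Psi,F)\le r_{A'}(\check\beta,F)+\epsilon\qquad\text{for all }F\text{ satisfying C2}.$$
*The learner makes $O(n^2)$ calls to $\check\beta$ and performs polynomially many other arithmetic and sampling operations.*

Combining the theorems gives the following.

**Corollary 1.** *Under C1–C3, for all $A,\epsilon>0$ there is $A'$ such that, for large $n$, every estimator $\check\beta$ admits a learner $\Psi$ with*
$$r_A(\hat\beta_\Psi,F)\le r_{A'}(\check\beta,F)+\epsilon\quad\text{simultaneously for all }F.$$
*Moreover, for arbitrary classes $\mathcal F_n$ of laws satisfying C2–C3,*
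$$\lim_{A\to\infty}\limsup_n\ \inf_{\hat\beta}\sup_{F\in\mathcal F_n}r_A(\hat\beta,F)=\lim_{A\to\infty}\limsup_n\ \inf_\Psi\sup_{F\in\mathcal F_n}\varrho_A(\Psi,F).$$

*Remark 3.* The first statement is stronger than the minimax identity. If an estimator exploits sparsity, smoothness or a particular error shape, the derived learner inherits the advantage at each $F$ where it occurs. If the estimator runs in polynomial time, so does the learner.

Theorem 1 extends to observational data with a logistic propensity model. Suppose $\operatorname{logit}p_i=a_i^T\alpha$, where $\alpha$ is unknown and of fixed dimension, $|a_i|\le K$, and $n^{-1}\sum_i a_ia_i^T\succeq I/K$. We modify Algorithm 1 in three ways:

- Use the maximum likelihood estimate $\hat\alpha$ in Step 1.
- Draw $\tilde\alpha$ uniformly from the cube of half-width $\lambda$ about $\hat\alpha$, and use the resulting $\tilde p_i,\tilde c_i,\tilde v_i$ in Steps 2–4.
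- Replace each column of $\Psi$ by its residual from the $\tilde v$-weighted regression on the $a_i$.

**Proposition 1.** *Under C1–C3, Theorem 1 holds for this modification. Here $\mathcal I_\Psi$ is the information of the residualized learner at the law of $(U_i+\nu_i)_i$, where $\nu_i=(\tilde p_i-p_i)z_i^T\tilde\beta$, and $(\tilde\beta,\tilde\alpha)$ is first drawn independently of the data, uniformly on the cube of half-width $\lambda$ about $(\beta,\alpha)$.*

## 4 Application to a Sparse Additive Baseline

We now let the covariates be random and average the risk over them. Let $\mathcal M_n$ consist of the functions $\mu(x)=\sum_{j=1}^d m_j(x_j)$ on $[0,1]^d$ with at most $s$ nonzero components, $\int m_j=0$, and $\sum_j\operatorname{Lip}(m_j)^2\le\Lambda^2$.

- **C4.** The $X_i$ are independent and uniform on $[0,1]^d$. The functions $B$ and $p$ are fixed, satisfy C1, and depend on the first $d_0$ coordinates. The matrix $\mathbf G=E[p(X)\{1-p(X)\}B(X)B(X)^T]$ is nonsingular.
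- **C5.** $U_i=\mu(X_i)+\varepsilon_i$ with $\mu\in\mathcal M_n$, where $\Lambda$ is fixed, $s\to\infty$, $s=o(n)$ and $s\log(d/s)/n\to\kappa\in(0,\infty)$.
- **C6.** The errors are independent of the covariates and have a common positive density $f$. This density satisfies C2, $|f'(y)/f(y)|\le K(1+|y|)$ and $\int y^4f\le K$.

Write $f_u=f*N(0,u)$. Let $\mathcal H$ denote differential entropy, and let $J$ denote Fisher information for location. By de Bruijn's identity [22], the function

$$\phi(u)=\mathcal H(f_u)-\mathcal H(f)$$

has derivative $J(f_u)/2$. It is continuous, concave, strictly increasing and unbounded. Define $u_\kappa$ by $\phi(u_\kappa)=\kappa$.

**Theorem 3.** *Assume C4–C6.*

*(a) There is a learner, which may depend on $(s,\Lambda,K)$ but not on $f$, such that for every $f$ and $A$,*
$$\limsup_n\sup_{\mu\in\mathcal M_n}r_A(\hat\beta_\Psi,F)\le\frac{\operatorname{tr}\mathbf G^{-1}}{J(f_{u_\kappa})}.$$
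*This remains true with an unknown logistic propensity score whose regressors are fixed, bounded, linearly independent functions of the first $d_0$ coordinates.*

*(b) If $\Lambda^2\ge12u_\kappa$, then even when $f$ and the propensity score are known,*
$$\lim_{A\to\infty}\liminf_n\ \inf_{\hat\beta}\sup_{\mu\in\mathcal M_n}r_A(\hat\beta,F)\ge\frac{\operatorname{tr}\mathbf G^{-1}}{J(f_{u_\kappa})}.$$

*Remark 4.* The classical bound is $\operatorname{tr}\mathbf G^{-1}/J(f)$. Stam's inequalities [22] give
$$\frac1{J(f)}+u_\kappa\le\frac1{J(f_{u_\kappa})}\le e^{2\kappa}\,\frac{e^{2\mathcal H(f)}}{2\pi e},$$
with equality for normal errors. Thus, in the setting of (b), dimension always has a positive cost, while ignorance of $f$ has none.

*Remark 5.* For estimating a sparse linear regression with normal errors, Verzelen [23] obtained rates in this regime, and Guo and colleagues [24] obtained the constant when $\kappa=0$. Our least favorable prior is a sparse superposition code [25], whose behavior is related to the all-or-nothing phenomenon [26]. The upper bound starts from the predictive mixtures of Yang and Barron [27].

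## 5 Discussion

The score equation of [1] leaves the loss and the augmentation function to the analyst. Once these are replaced by a score fitted to the full residual vector, the formulation asymptotically matches every estimator under C1–C3. The attainable precision is then set by how much of the error score can be recovered. Theorem 3 evaluates this amount in a model that has both outliers and a baseline too complex to estimate consistently.

The results have limitations. The dimension of the effect is fixed, whereas the spline dimension in [1] grows. Theorem 2 requires a known propensity score, and Proposition 1 covers only a finite-dimensional logistic model. The tuning sequences were chosen for the proofs, and we have not studied finite-sample performance.

The learner in Theorem 3 searches an exponentially large set. We do not know the best constant attainable in polynomial time. By Theorems 1 and 2, finding it is exactly a problem about learning the score.

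## Appendix A. Derivation and Proofs

Constants $C$ depend only on the fixed constants in the conditions. Matrix norms are operator norms.

### A.1 From Learners to Estimators

Two lemmas precede the proof of Theorem 1.

**Lemma 1.** *Under C1 and C3, $\hat\beta_0-\beta=O_P(n^{-1/2})$ uniformly.*

*Proof of Lemma 1.* The objective is convex. Its gradient at $\beta$ is $-\sum_i c_iz_i\tanh U_i=O_P(\sqrt n)$. On $\{|b-\beta|\le1\}$ its Hessian is at least $C^{-1}\sum_i1\{|U_i|\le K\}z_iz_i^T$. By C3 and Chebyshev's inequality, this is at least $nI/C$ with probability tending to one. Convexity gives the result. ∎

**Lemma 2.** *Assume C2. Let $O_1,\dots,O_n$ be independent of one another and of $U$. Let $\Delta_i=\Delta_i(O_i)$ have mean zero and satisfy $|\Delta_i|\le b\le1$. Put $R_i=U_i+\Delta_i$ and $\ell_i^*=\ell_i1\{b|\ell_i|\le1/2\}$.*

*Let $Q$ be the law under which $R\sim F$ and, given $R$, the $O_i$ are independent with densities $1+\Delta_i\ell_i^*(R_i)$ relative to their original laws. Then the law of $(O,R)$ is within $C(nb^3)^{1/2}$ of $Q$ in total variation.*

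*Proof of Lemma 2.* The law $Q$ is well defined because $E\Delta_i=0$. Drop the index $i$. Since $\ell\omega=-2\omega'$ almost everywhere, C2 gives
$$\|\omega(\cdot-t)-\omega-t\ell\omega/2\|_2\le K|t|^{3/2}.$$
For $|t|\le b$ we have $|1+t\ell/2-\sqrt{1+t\ell^*}|\le b^2\ell^2$, as one checks separately for $b|\ell|\le1/2$ and $b|\ell|>1/2$. Hence
$$\|\omega(\cdot-t)-\omega\sqrt{1+t\ell^*}\|_2^2\le Cb^3.$$
Averaging over $t=\Delta_i$ bounds the squared Hellinger distance for one pair. Squared Hellinger distance is subadditive over products, and its square root bounds total variation. ∎

*Proof of Theorem 1.* We argue along an arbitrary sequence of designs, parameters and learners, which gives uniformity.

Given the data, the law of $\tilde\beta$ is within $C|\hat\beta_0-\beta|/\lambda=o_P(1)$ in total variation of the uniform law on $\beta+[-\lambda,\lambda]^q$. We may therefore take $\delta=\beta-\tilde\beta$ to be independent of the data, and condition on it. Then
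$$R_i=U_i+\Delta_i,\qquad \Delta_i=c_iz_i^T\delta+\eta W_i .$$
Apply Lemma 2 with $O_i=(T_i,W_i)$ and $b=C\eta$. Since $n\eta^3\to0$, we may work under $Q$.

In the rest of the proof $\ell_i=\ell_i(R_i)$, and conditioning on $R$ includes the learner's randomization. Put
$$\Gamma_0=\frac1n\sum_i v_i\ell_ie_iz_i^T,\qquad \Gamma=\frac1n\sum_i v_i\ell_i\psi_iz_i^T .$$
Because $R\sim F$ under $Q$, the matrix $\mathcal I=\Gamma_0^T\Gamma_0$ has the law of $\mathcal I_\Psi$.

Step 3 discards a set $\mathcal D$ of at most $CL\sqrt n$ rows. Two applications of the Cauchy–Schwarz inequality give
$$\|\Gamma-\Gamma_0\|\le C\Big(\frac{|\mathcal D|}n\Big)^{1/4}\Big(\frac1n\sum_i\ell_i^4\Big)^{1/4}=O_P(L^{1/4}n^{-1/8}).$$

With probability tending to one, $\max_i|\ell_i|\le n^{3/10}$. On this event $\ell_i^*=\ell_i$ for large $n$, and
$$E(c_i\mid R)=v_i\ell_iz_i^T\delta,\qquad E(W_i\mid R)=\eta\ell_i,\qquad \operatorname{Var}(c_i\mid R)=v_i\{1+O(n^{-1/10})\}.$$
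The $\psi_i$ are fixed given $R$. Thus $E(S\mid R)=\Gamma\delta$ and $E(\hat\Gamma\mid R)=\Gamma$. Conditional independence gives
$$\|\hat\Gamma-\Gamma\|=O_P\{\sqrt L/(\eta\sqrt n)\}.$$
It also shows that $N=\sqrt n(S-\Gamma\delta)$ is conditionally a sum of independent centered vectors of norm at most $Cn^{-1/4}$. Its conditional covariance lies between $(1-o(1))\Sigma$ and $(1+o(1))\Sigma$, and $\Sigma\preceq I$.

On the event $\{\operatorname{tr}\mathcal I^{-1}\le A\}$, put $H=\mathcal I^{-1}\Gamma_0^T$. There $\|H\|\le\sqrt A$ and $\|\hat H-H\|=O_P(\sqrt L\,n^{-1/10})$. Since $|N|=O_P(\sqrt L)$ and $\sqrt L\,\lambda/\eta\to0$,
$$\sqrt n(\hat\beta_\Psi-\beta)=\hat H\{N-\sqrt n(\hat\Gamma-\Gamma)\delta\}=HN+o_P(1).$$
The matrix $V=H\Sigma H^T$ satisfies $V\preceq\mathcal I^{-1}$. Hence $E(|HN|^2\mid R)\le(1+o(1))\operatorname{tr}\mathcal I^{-1}$. Off the event, the truncated loss is at most $A$. This proves (a).

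For (b), note that $H\Gamma=I+o_P(1)$. Uniformly over unit vectors $t$,
$$1+o_P(1)=t^TH\Gamma t\le(t^TVt)^{1/2}\Big(\frac1n\sum_i v_i\ell_i^2|z_i|^2\Big)^{1/2}.$$
So $V^{-1}=O_P(1)$. Also $\hat V-V=o_P(1)$. The conditional Lindeberg theorem for $V^{-1/2}HN$ completes the proof. ∎

*Proof of Proposition 1.* The convexity argument of Lemma 1, applied to the logistic likelihood, gives $\hat\alpha-\alpha=O_P(n^{-1/2})$. Using $\hat\alpha$ changes the pilot's gradient by $O_P(\sqrt n)$ and preserves its Hessian bound. So Lemma 1 still holds, and we may treat $(\tilde\beta,\tilde\alpha)$ as independent of the data and condition on it.

Now $R_i=U_i+\nu_i+\Delta_i$ with nonrandom $\nu_i=O(\lambda)$, and the shifted law satisfies C2. We have
$$p_i-\tilde p_i=\tilde v_ia_i^T(\alpha-\tilde\alpha)+O(\lambda^2),\qquad \sum_i\tilde v_ia_ie_i^T=0,\qquad \frac1n\sum_{i\in\mathcal D}|e_i|\le CLn^{-1/4}.$$
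Replacing $c_i$ by $\tilde c_i$ therefore changes $S$ by $O(L\lambda n^{-1/4}+L\lambda^2)=o(n^{-1/2})$.

Replacing $v_i$ by $\tilde v_i=v_i\{1+O(\lambda)\}$ changes $\Gamma$, $\Sigma$ and $\mathcal I$ by $O_P(\lambda)$. This is negligible because $\sqrt n\lambda^2\to0$. The preceding proof now applies. ∎

### A.2 From Estimators to Learners

*Proof of Theorem 2.* The learner runs simulated trials on its input and correlates the estimator's errors with each patient's simulated treatment. Fix $M\ge1$ and an integer $k$, to be chosen below, and put $A'=4qM^2$. Since $\varrho_A\le A$, we need only consider laws with $r:=r_{A'}(\check\beta,F)\le A$. All $o(1)$ terms are uniform for fixed $M$ and $k$.

*Step 1: construction.* Let $\varpi(h)=\prod_{l=1}^qM^{-1}\cos^2\{\pi h_l/(2M)\}$ on $[-M,M]^q$. Its score $\sigma=\nabla\log\varpi$ has mean zero and covariance $\pi^2M^{-2}I$.

For $j=1,\dots,k$, independently draw $h_j\sim\varpi$ and a new treatment vector $T^j$, with centered version $c^j$. Starting from the input $U^0=U$, define
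$$U_i^j=U_i^{j-1}+n^{-1/2}c_i^jz_i^Th_j .$$
Apply $\check\beta$ to the data $(U^j,T^j)$, with fresh randomization if it needs any. Let $\check h_j$ be the projection of $\sqrt n\check\beta$ onto $[-M,M]^q$, and put $\zeta_j=\check h_j-h_j$. The learner has rows
$$\Psi_i(U)=\frac{\sqrt n}{kv_i}\sum_{j=1}^kE(c_i^j\zeta_j\mid U). \tag{3}$$
The expectation is over the simulation only, so $\Psi$ does not depend on $F$. In this proof, write
$$\Sigma=\frac1n\sum_i v_i\Psi_i\Psi_i^T,\qquad \Gamma=\frac1n\sum_i v_i\ell_i\Psi_iz_i^T=\frac1k\sum_jE(\zeta_j\xi_j^T\mid U),$$
where $\xi_j=n^{-1/2}\sum_i c_i^j\ell_i(U_i)z_i$. Note that $E|\xi_j|^2\le C$.

*Step 2: the size of $\Sigma$.* Apply Lemma 2 conditionally on $h_1,\dots,h_{j-1}$. It shows that the law of $U^{j-1}$ is within $o(1)$ of $F$ in total variation. If that law were exactly $F$, then $(U^j,T^j)$ would follow (1) with $\beta=h_j/\sqrt n$. Since
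$$|\zeta_j|^2\le n|\check\beta-h_j/\sqrt n|^2\wedge A',$$
we obtain $E|\zeta_j|^2\le r+o(1)$.

Given $U$, the variables $c_i^j/\sqrt{v_i}$ are orthonormal. Bessel's and Jensen's inequalities therefore give
$$E\operatorname{tr}\Sigma\le\frac1k\sum_jE|\zeta_j|^2\le r+o(1). \tag{4}$$

*Step 3: an exact identity.* For every bounded measurable $\chi$,
$$E\big[\chi(U^j)\,\zeta_j\{\xi_j+\sigma(h_j)\}^T\big]=E[\chi(U^j)]\,I. \tag{5}$$
To see this, condition on the earlier draws, on $T^j$ and on the estimator's randomization. Then $D=U^{j-1}-U$ is fixed, and $(h_j,U^j)$ has density
$$\varpi(h)\prod_i f_i(y_i-D_i-n^{-1/2}c_i^jz_i^Th).$$
Its gradient in $h$ equals the density times $\xi_j+\sigma(h)$ almost everywhere. For fixed $y$, both $\chi(y)$ and $\check h_j$ are constant in $h$. Integration by parts gives (5), because $\varpi$ vanishes on the boundary of the cube.

*Step 4: moving the score along the chain.* Let $\ell^b$ be $\ell$ clipped to $[-b,b]$. The function $\ell^b\omega$ equals $-2\omega'$ clipped to $[-b\omega,b\omega]$. Clipping is Lipschitz in both its argument and its limits, so
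$$\|\{\ell^b(\cdot+t)-\ell\}\omega\|_2\le C(|t|^{1/2}+b|t|+b^{-1}).$$
Take $b=n^{1/4}$, and define $\xi_j'$ as $\xi_j$ with $\ell_i^b(U_i^{j-1})$ in place of $\ell_i(U_i)$. The shifts $D_i$ are $O(n^{-1/2})$ and independent of $U$. Orthogonality of the $c_i^j$ then gives $E|\xi_j-\xi_j'|^2=o(1)$.

*Step 5: concentration of $\Gamma$.* Let $\chi_0=\chi_0(U)$ be any measurable function with $|\chi_0|\le1$, and put $\chi_j=E(\chi_0\mid U^j)$. The sequence $(U^j)$ is Markov, so $E(\chi_{j-1}\mid U^j)=\chi_j$. Consequently,
$$\sum_{j=1}^kE(\chi_{j-1}-\chi_j)^2=E\chi_0^2-E\chi_k^2\le1. \tag{6}$$

Put $Q_j=\zeta_j\xi_j^T-I$. By Step 4, $Q_j$ is within $o(1)$ in $L^1$ of a function of $U^{j-1}$ and the fresh draws at step $j$. Hence $E(\chi_0Q_j)=E(\chi_{j-1}Q_j)+o(1)$. Applying (5) to $\chi_j$ gives
$$E(\chi_0Q_j)=E\{(\chi_{j-1}-\chi_j)Q_j\}-E\{\chi_j\zeta_j\sigma(h_j)^T\}+o(1).$$
Average over $j$, and use (6), $E\|Q_j\|^2\le CM^2$ and $E|\zeta_j|^2\le A+1$. Taking $\chi_0$ to be the sign of each entry of $\Gamma-I$ in turn, we obtain
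$$E\|\Gamma-I\|\le C\Big(\frac M{\sqrt k}+\frac{\sqrt{A+1}}M\Big)+o(1). \tag{7}$$

*Step 6: conclusion.* Replace the expectation in (3) by an average over $n^2$ independent simulations. Each row then has mean squared simulation error $O(M^2/n)$, so (4) and (7) remain valid.

If $\|\Gamma-I\|\le\gamma<1$, then $\Sigma$ is invertible and $\mathcal I_\Psi=\Gamma^T\Sigma^{-1}\Gamma$. It follows that $\operatorname{tr}\mathcal I_\Psi^{-1}\le(1-\gamma)^{-2}\operatorname{tr}\Sigma$. Therefore
$$\varrho_A(\Psi,F)\le(1-\gamma)^{-2}\{r+o(1)\}+A\gamma^{-1}E\|\Gamma-I\|.$$
Choose $\gamma$ small, then $M$ large, then $k$ large, and finally $n_0$. ∎

### A.3 The Sparse Additive Model

Write $\|\mu\|$ for the $L^2$ norm and $\|\mu\|_*=\max_j\sup|m_j|$. Independence of the coordinates gives $E\mu(X)^4\le C$ on $\mathcal M_n$. For a conditional density $g(y\mid x)$, let
$$\mathcal L(\mu,g)=E\{-\log g(\mu(X)+\varepsilon\mid X)\}.$$
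By Gibbs' inequality, $\mathcal L(\mu,g)\ge\mathcal H(f)$. We need two more lemmas.

**Lemma 3.** *Assume C6, and let $\pi,\pi_k$ be probability measures on $\mathbb R$.*

*(i) $f\le C$ and $|\log(f*\pi)(y)|\le C\{1+y^2+\int t^2\pi(dt)\}$.*

*(ii) $J(f*\pi)\le J(f)$. If $f*\pi_k\to f_u$ in $L^1$, then $J(f*\pi_k)\to J(f_u)$.*

*Proof of Lemma 3.* We have $\sup f\le\int|f'|\le C$. The moment bound forces $f\ge1/C$ somewhere in $[-C,C]$. Integrating the bound on $f'/f$ gives $\log f(y)\ge-C(1+y^2)$. Jensen's inequality then gives (i).

The score of $f*\pi$ is a conditional expectation of $\ell(\varepsilon)$. This proves the inequality in (ii) and bounds the fourth moment of that score by $K$.

If $f*\pi_k\to f_u$, the measures $\pi_k$ are tight. Along any weakly convergent subsequence, $f'*\pi_k\to f_u'$ in $L^1$, because translation of $f'$ is a bounded continuous map into $L^1$. Along a further subsequence, the densities and their scores converge almost everywhere. The fourth moment bound gives convergence of the second moments of the scores. ∎

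The next lemma is analogous to the Johnson bound for list decoding. Its constant does not depend on $n$ or $d$.

**Lemma 4.** *Let $0<\kappa'<\phi(u)$. There is an integer $m_0=m_0(f,\Lambda,u,\kappa')$ with the following property. Suppose $\mathcal S\subset\mathcal M_n$ has $\|\cdot\|_*$-diameter at most $1/m_0$, and some $g$ satisfies*
$$\sup_{\mu\in\mathcal S}\mathcal L(\mu,g)\le\mathcal H(f)+\kappa'.$$
*Then $\mathcal S$ is covered by at most $m_0$ balls of $L^2$ radius $\sqrt u$ centered in its convex hull.*

*Proof of Lemma 4.* Choose $u_1<u$ with $\phi(u_1)>\kappa'$. It suffices to find $m$ such that every such set of diameter at most $1/m$ lies within $\sqrt{u_1}$ of the convex hull of at most $m$ of its points. That hull has a $(\sqrt u-\sqrt{u_1})$-net of bounded size.

Suppose no such $m$ exists. For each $m$, a counterexample $\mathcal S_m$ contains $m$ points, each farther than $\sqrt{u_1}$ from the convex hull of its predecessors. Along a subsequence, their Gram matrices converge entrywise to the Gram matrix of a bounded sequence $(y_j)$ in a Hilbert space. Each $y_j$ is at distance at least $\sqrt{u_1}$ from the convex hull of its predecessors.

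Pass to a subsequence with $y_j\to y$ weakly and $\|y_j-y\|^2\to u'$. By Mazur's lemma, $y$ is in the closed convex hull of the sequence, so $u'\ge u_1$. For each $r$, weak convergence lets us choose $r$ of the vectors $y_j-y$ whose Gram matrix is arbitrarily close to $u'I$.

We thus obtain tuples $(\mu_1,\dots,\mu_r)$ from sets $\mathcal S_m$ with $m\to\infty$, whose differences $(\mu_a-\mu_b)(X)$ have the limiting covariances of $\sqrt{u'}(Z_a-Z_b)$. Here the $Z_a$ are independent standard normal variables. The differences are sums of independent centered terms bounded by $1/m$. By Lindeberg's theorem, they also converge jointly in law to that Gaussian array.

Gibbs' inequality, applied conditionally on $X$, gives
$$\mathcal H(f)+\kappa'\ge\frac1r\sum_a\mathcal L(\mu_a,g)\ge\frac1r\sum_aE\Big[-\log\frac1r\sum_b f\{\varepsilon+(\mu_a-\mu_b)(X)\}\Big].$$
The integrand is continuous and bounded below. Apply Fatou's lemma first along the tuples, and then as $r\to\infty$ using the law of large numbers for the $Z_b$. This yields
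$$\mathcal H(f)+\kappa'\ge E\{-\log f_{u'}(\varepsilon+\sqrt{u'}Z_1)\}\ge\mathcal H(f)+\phi(u_1),$$
a contradiction. ∎

*Proof of Theorem 3(a).* Replace $\mathcal M_n$ by a finite subset that is $1/n$-dense in supremum norm. By C2, this changes the law of the data by $o(1)$ in total variation. It also makes all selections below measurable.

To cover Proposition 1, we give the learner the input $R_i=U_i+\nu(X_i)$, where $\nu$ is nonrandom and $\sup|\nu|\le C\lambda$. All estimates are uniform in $\mu$ and $\nu$.

Fix $f$ and a small $\epsilon>0$. We first build a learner that depends on them only through tuning values from a countable set. Choose a rational $u>u_\kappa$ with $J(f_u)>J(f_{u_\kappa})-\epsilon$, and choose $\gamma>0$ with $\kappa+5\gamma<\phi(u)$. Divide the sample into $k$ nearly equal folds. For each fold, Steps 1–3 use the $n'$ observations outside it.

*Step 1: marginal fits.* We have $m_j(t)=E(U\mid X_j=t)-EU$. Divide $[0,1]$ into $b$ equal bins. Estimate $ER$ and each $E[R\,1\{X_j\in\text{bin}\}]$ by the median of means. For variables with bounded variance, this estimator has error at most $C\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$ [28].

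A union bound gives a fit $\bar\mu$ with
$$\|\bar\mu-\mu\|_*\le C\{b\sqrt{\log(dn)/n}+b^{-1}+\lambda\}=:\gamma_n$$
with probability tending to one. C5 implies $\log d=o(n)$, so a slowly increasing $b$ gives $\gamma_n\to0$.

*Step 2: predictive densities.* Averaging each component over a fixed number of bins approximates $\mathcal M_n$ in $L^2$ to any fixed accuracy. The resulting functions lie in $\binom ds$ bounded sets of dimension $O(s)$. Hence there is a net $\mathcal C\subset\mathcal M_n$ of $L^2$ radius $o(1)$ with $\log|\mathcal C|\le\kappa n+o(n)$.

Take a working density $g$ from a countable subset of the class in C6 that is dense for locally uniform convergence. By Lemma 3(i) and the moment bound, both $\mathrm{KL}(f\|g)$ and $\int(1+y^2)|f-g|$ can be made arbitrarily small.

Let $\hat g_i$ be the posterior predictive density after $i-1$ training observations, under error density $g$ and the uniform prior on $\mathcal C$. For the net point $\mu^\circ$ nearest to $\mu$,
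$$-\sum_{i\le n'}\log\hat g_i(R_i\mid X_i)\le\log|\mathcal C|-\sum_{i\le n'}\log g\{R_i-\mu^\circ(X_i)\}.$$
By Lemma 3(i), all summands have bounded conditional second moments.

The conditional mean of a summand on the left is $\mathcal L(\mu,\hat g_i)+O(\lambda)$, because $\int(1+y^2)|f(y-t)-f(y)|\,dy\le C|t|$ for $|t|\le1$. The mean of a summand on the right is $\mathcal H(f)+\mathrm{KL}(f\|g)+o(1)$, by the bound on $g'/g$. Chebyshev's inequality for martingales gives
$$\frac1{n'}\sum_i\{\mathcal L(\mu,\hat g_i)-\mathcal H(f)\}\le\frac{\kappa}{1-1/k}+\mathrm{KL}(f\|g)+o_P(1).$$
Choose $k$ and $g$ so that the right side is below $\kappa+\gamma$ with probability tending to one. The summands are nonnegative. So a fraction at least $\gamma/(\kappa+2\gamma)$ of the indices satisfy
$$\mathcal L(\mu,\hat g_i)\le\mathcal H(f)+\kappa+2\gamma. \tag{8}$$

*Step 3: a short list of baselines.* Let $\mathcal L^g$ denote $\mathcal L$ computed with error density $g$. By Lemma 3(i), we may also require $|\mathcal L^g(\mu',\hat g_i)-\mathcal L(\mu',\hat g_i)|\le\gamma$ for all $i$ and $\mu'\in\mathcal M_n$. Choose a rational $t$ in $\mathcal H(f)+\kappa+[3\gamma,4\gamma]$, and set
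$$\mathcal S_i=\{\mu'\in\mathcal M_n:\ \|\mu'-\bar\mu\|_*\le\gamma_n,\ \mathcal L^g(\mu',\hat g_i)\le t\}.$$
For large $n$, Lemma 4 applies to $\mathcal S_i$ with $\kappa'=\kappa+5\gamma$. On the event of Step 1, $\mathcal S_i$ contains $\mu$ whenever (8) holds.

Draw a large fixed number of indices at random. For each, list the centers of a cover as in Lemma 4, or nothing if no such cover exists. With probability at least $1-\epsilon$, the list of every fold contains a function $\mu'$ with
$$\|\mu-\mu'\|^2\le u,\qquad \|\mu-\mu'\|_*\le2\gamma_n. \tag{9}$$

*Step 4: scores.* For $u'\in[0,u]$, put $e=\varepsilon+\sqrt{u'}Z$ with $Z$ an independent standard normal variable. The score of $f_{u'}$ is $E\{\ell(\varepsilon)\mid e\}$. Therefore
$$\sup_\chi E\{2\chi(e)\ell(\varepsilon)-\chi(e)^2\}=J(f_{u'})\ge J(f_u),$$
where $\chi$ ranges over continuous, compactly supported, piecewise linear functions with rational knots and values. For fixed $\chi$ the expectation is continuous in $u'$. By compactness, a finite family achieves more than $J(f_u)-\epsilon$ for every $u'\in[0,u]$. Add the constant function to this family.

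The learner outputs the columns
$$\big(1\{i\in\text{fold}\}\,\chi\{R_i-\mu'(X_i)\}\,z_{il}\big)_{i\le n}$$
for all folds, all listed $\mu'$, all $\chi$ in the family and all $l\le q$. Their number is bounded.

In each fold, take $\mu'$ satisfying (9), put $u'=\|\mu-\mu'\|^2$, and take the corresponding $\chi$. Define
$$\psi_i=\chi\{R_i-\mu'(X_i)\}-E\chi(e).$$
Since $E\ell(\varepsilon)=0$, centering $\chi$ does not decrease the expectation above.

Condition on the training data. By (9) and Lindeberg's theorem, the law of $(\mu-\mu')(X)$ given the first $d_0$ coordinates is within $o(1)$ of $N(0,u')$ in bounded Lipschitz distance. The law of large numbers within each fold now gives
$$\frac1n\sum_i v_i(2\psi_i\ell_i-\psi_i^2)z_iz_i^T\succeq\{J(f_u)-\epsilon\}\mathbf G+o_P(1).$$
In the logistic case it also gives $n^{-1}\sum_i v_i\psi_ia_iz_i^T=o_P(1)$, so residualizing on the $a_i$ has a negligible effect.

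For every vector $t$, the vector $(\psi_iz_i^Tt)_i$ is in the column space. By (2),
$$\mathcal I_\Psi\succeq\{J(f_{u_\kappa})-3\epsilon\}\mathbf G\quad\text{with probability at least }1-\epsilon-o(1). \tag{10}$$

*Step 5: removing the dependence on $f$.* Enumerate the countably many tuning choices. Concatenate the corresponding learners in order, for as long as they fit into $\log n$ columns. Every fixed learner is eventually included, so the combined learner satisfies (10) for every $f$ and every small $\epsilon$.

With probability tending to one, the covariates satisfy C3, and the design condition of Proposition 1 when it is needed, with a larger constant. Applying Theorem 1 or Proposition 1 conditionally on the covariates proves (a). ∎

*Proof of Theorem 3(b).* Fix $0<u<u_\kappa$, and choose $\epsilon>0$ with $(1+\epsilon)\phi(u)<\kappa$. Put $N=\lceil(1+\epsilon)n\rceil$.

Form $s$ disjoint blocks of size $m=\lfloor(d-d_0)/s\rfloor$ among the coordinates after $d_0$. Select one coordinate uniformly from each block, and let
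$$\mu(x)=\sqrt{12u/s}\sum_{j\text{ selected}}(x_j-\tfrac12).$$
This defines a prior on $\mathcal M_n$. For large $n$ we have $N\phi(u)\le s\log m$.

*Step 1: the outcomes are nearly independent.* Let $f^{[k]}$ be the density of $\varepsilon$ plus $k$ of the terms of $\mu(X)$. If $k/s\to a$, the central limit theorem gives $f^{[k]}\to f_{au}$ pointwise and in $L^1$. Lemma 3(i) and the bounded fourth moments then give
$$\max_{k\le s}|\mathcal H(f^{[k]})-\mathcal H(f_{ku/s})|\to0. \tag{11}$$

Generate $N$ pairs $(X_i,U_i)$ under the prior, and consider the divergence
$$D_N=E\log\frac{m^{-s}\sum_{\mu'}\prod_{i\le N}f\{U_i-\mu'(X_i)\}}{\prod_{i\le N}f^{[s]}(U_i)} .$$
Condition on $\mu$, on the errors and on the coordinates used by $\mu$. Suppose $\mu'$ differs from $\mu$ on exactly the set $\mathcal D$ of blocks, and let $\mu_{\mathcal D}$ be the part of $\mu$ in those blocks. The conditional mean of its term in the numerator is
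$$\prod_i f^{[|\mathcal D|]}\{\varepsilon_i+\mu_{\mathcal D}(X_i)\}=\exp\{-N\mathcal H(f^{[|\mathcal D|]})+\Xi_{\mathcal D}\}.$$

Given $\mu$, the variable $\Xi_{\mathcal D}$ is a sum of $N$ independent centered terms that are bounded above and have bounded variance. Thus $Ee^{t\Xi_{\mathcal D}}\le e^{CNt^2}$ for $0\le t\le1$. There are $2^s$ sets $\mathcal D$, so $E\max_{\mathcal D}\Xi_{\mathcal D}\le C\sqrt{Ns}$.

At most $m^{|\mathcal D|}$ functions $\mu'$ correspond to each $\mathcal D$. Jensen's inequality and (11) give
$$D_N\le s\log2+C\sqrt{Ns}+\max_{k\le s}\big[N\{\phi(u)-\phi(ku/s)\}-(s-k)\log m\big]+o(n).$$
By concavity of $\phi$, the expression in square brackets is at most $(1-k/s)\{N\phi(u)-s\log m\}\le0$. Hence $D_N=o(n)$.

*Step 2: the predictive information.* Let $\hat f_i$ be the conditional density of $U_i$ given $X_i$ and the first $i-1$ pairs. The chain rule gives
$$D_N=\sum_{i\le N}E\,\mathrm{KL}(\hat f_i\|f^{[s]}).$$
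The $i$th term equals $\mathcal H(f^{[s]})-E\mathcal H(\hat f_i)$. It is nonnegative, and it is nondecreasing in $i$ by exchangeability and the fact that conditioning reduces entropy. The $n$th term is therefore at most $D_N/(N-n)\to0$.

By Pinsker's inequality, $\hat f_n\to f_u$ in $L^1$ in probability. Each $\hat f_n$ is a location mixture of $f$, so Lemma 3(ii) gives $EJ(\hat f_n)\to J(f_u)$.

*Step 3: the risk bound.* Take any estimator, and apply (5) with $j=1$ and $\chi=1$, conditionally on $\mu$ and the covariates. Then average over both.

The error $\zeta_1$ depends on $\mu$ only through $U$. We may therefore replace each $\ell_i$ in $\xi_1$ by $\bar\ell_i=E(\ell_i\mid X,U)$. Call the resulting vector $\bar\xi$, so that
$$E[\zeta_1\{\bar\xi+\sigma(h_1)\}^T]=I.$$
We have $\bar\ell_n=-(\hat f_n'/\hat f_n)(U_n)$, and this variable is independent of the first $d_0$ coordinates of the covariates. By exchangeability, $E\bar\xi\bar\xi^T=\mathbf G\,EJ(\hat f_n)$.

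The vector $\bar\xi$ is independent of $h_1$. For $A=4qM^2$, the matrix Cauchy–Schwarz inequality now gives
$$\sup_{\mu\in\mathcal M_n}r_A\ge E|\zeta_1|^2\ge\operatorname{tr}\big\{\mathbf G\,EJ(\hat f_n)+\pi^2M^{-2}I\big\}^{-1}.$$
Let $n\to\infty$, then $M\to\infty$, and finally $u\uparrow u_\kappa$. ∎
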